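## A SHORT PROOF THAT THE GOLDFARB–HAO SIMPLEX ALGORITHM FINDS A MAXIMUM FLOW IN AT MOST $nm$ PIVOTS AND $O(n^2m)$ TIME

Claude

*Autonomous unpublished manuscript*

Goldfarb and Hao showed that the primal simplex method finds a maximum flow in at most $nm$ pivots if it always brings into the basis a candidate arc closest to the source. Here the network is connected and has $n$ nodes, $m$ arcs and positive real capacities. We derive their theorem, including its bound for each individual arc, from a single invariant: an arc on the tree path from the source to a node with distance label $d$ has entered the basis at most $d$ times. The proof needs no classification of pivots and no assumption about degeneracy or ties. We also include a proof of the $O(n^2m)$ time bound.

*Key words:* Maximum flow, network simplex method, pivot rule, distance label.

### 1. Introduction

Edmonds and Karp [4] and Dinic [3] showed that $O(nm)$ augmentations along shortest paths produce a maximum flow in a network with $n$ nodes and $m$ arcs. The reason is that distances from the source never decrease, and that an arc cannot block repeatedly unless its ends move away from the source.

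The primal simplex method is harder to analyze, because it sends flow along a path in a spanning tree and this path need not be shortest. Goldfarb and Hao [7] nevertheless proved that if the entering arc is always a candidate closest to the source, then no arc leaves the basis more than $n$ times. Hence there are at most $nm$ pivots, and they showed how to perform these in $O(n^2m)$ time. Goldberg, Grigoriadis and Tarjan [5] reduced the time to $O(nm\log n)$ with dynamic trees. Dual simplex algorithms that take at most $2nm$ pivots appear in [2, 6], and Ahuja and Orlin [1] showed how to convert primal algorithms into dual ones.

The proof in [7] divides pivots into three types according to the labels and the flow of the leaving arc. Two types are treated by an argument in the style of Edmonds and Karp. The third requires a longer argument, which follows an auxiliary set of nodes as it grows, shrinks and moves across the current cut.

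The purpose of this paper is to replace both arguments, and the classification itself, by the following statement.

> *The number of times that an arc on the tree path from the source to a node $w$ has entered the basis is at most the label of $w$.*

This is proved by a short induction. Apart from the entering arc, the new tree path to $w$ is covered by at most three old tree paths, and none of these ends at a node with a larger label than $w$. Since labels are less than $n$, the theorem follows.

The pivot rule, the labels, the elementary Lemmas 1 and 2 and the implementation in Section 5 are due to Goldfarb and Hao, and we reprove all that we use. Our contribution is the invariant, Lemma 3, and its proof. Its nearest antecedent known to us is the proof of Lemma 4 of [7], which also bounds from below the labels of nodes lying beyond an arc. Goldfarb and Hao later published a note [8] which, as we recall it, gives a shorter proof of the $nm$ bound and also covers their relaxed pivot rule. We did not have access to its text, so we have not compared the proofs and cannot rule out an overlap. In particular, we claim no priority for Section 6.

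Section 2 fixes notation, and Section 3 describes the effect of a pivot on the labels. The main theorem is proved in Section 4 and the time bound in Section 5. Section 6, which is not needed for either result, treats the relaxed rule. Section 7 contains two closing remarks.

### 2. Preliminaries

Let $G=(N,A)$ be a directed graph with $n$ nodes and $m$ arcs that is connected when directions are ignored. It has a source $s$, a sink $t\ne s$, and a positive real capacity $c_e$ on each arc $e$. After adjoining an unconstrained return arc $r$ from $t$ to $s$, we seek to maximize $x_r$ subject to flow conservation at every node and $0\le x_e\le c_e$ for all $e\in A$.

The return arc is always basic. Just before pivot $i$, the other basic arcs form a spanning forest $F_i$ of $G$ with two trees, whose node sets are $S_i\ni s$ and $Z_i\ni t$. Every nonbasic arc is empty or full. We say that a nonbasic arc $(y,z)$ *points* from $y$ to $z$ if it is empty, and from $z$ to $y$ if it is full. Thus it points in the one direction in which flow can be pushed through it.

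A *candidate* is a nonbasic arc that points from $S_i$ to $Z_i$. If there is none, then all arcs from $S_i$ to $Z_i$ are full and all arcs of $A$ from $Z_i$ to $S_i$ are empty, so the flow is maximum. Otherwise pivot $i$ selects a candidate $p_i$, the *in-arc*, pointing from $u_i\in S_i$ to $v_i\in Z_i$. Then

$$R_i=F_i\cup\{p_i\}$$

is a spanning tree of $G$. We write $P_i(w)$ for the path in $R_i$ from $s$ to $w$.

The pivot pushes as much flow as possible, perhaps none, along $P_i(t)$ and back through $r$. Any arc $q_i$ of $P_i(t)$ that blocks a further push is taken as the *out-arc*, and $F_{i+1}=R_i\setminus\{q_i\}$. We allow $q_i=p_i$, in which case that arc both enters and leaves the basis. Let $P_i(t)$ traverse $q_i$ from $a_i$ to $b_i$. Since $q_i$ is blocked in this direction, and the flow on an arc cannot change while it stays out of the basis, we have:

**Property 1.** *The out-arc $q_i$ lies on $P_i(b_i)$, its end $b_i$ lies in $Z_{i+1}$, and it points from $b_i$ to $a_i$ until it next enters the basis.* $\square$

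Let $H_i$ be the directed graph on $N$ that contains each arc of $F_i$ in both directions and each nonbasic arc in the direction in which it points. Its paths are the "augmenting paths" of [7], and its arcs from $S_i$ to $Z_i$ are exactly the candidates. The *label* $d_i(w)$ of a node is the least number of arcs on a directed path from $s$ to $w$ in $H_i$, or $\infty$ if there is no such path. The label of an arc is the smaller of the labels of its ends.

If a candidate exists, every node is reachable from $s$ in $H_i$, so all labels are at most $n-1$. If none exists, then $d_i(t)=\infty$.

### 3. Simplex pivots and node labels

By Property 1,

$$H_{i+1}\text{ arises from }H_i\text{ by adding an arc }v_i\to u_i\text{ and deleting an arc }a_i\to b_i. \tag{1}$$

**Lemma 1.** *If $d_i(u_i)<d_i(v_i)$, then $d_{i+1}(w)\ge d_i(w)$ for every node $w$.*

**Proof.** The inequality $d_i(z)\le d_i(y)+1$ holds for every arc $y\to z$ of $H_i$, and by hypothesis it holds for the added arc. Hence every path from $s$ to $w$ in $H_{i+1}$ has at least $d_i(w)$ arcs. $\square$

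### 4. A strongly polynomial bound on the number of pivots

The algorithm of Goldfarb and Hao is as follows. Ties for the in-arc and for the out-arc may be broken arbitrarily.

**Algorithm 1.**

*Step 0.* Start from any basic feasible solution in which $r$ is basic.

*Step 1.* If there is no candidate, stop.

*Step 2.* Pivot on a candidate of smallest label, and return to Step 1.

**Lemma 2.** *A candidate pointing from $u$ to $v$ has the smallest label among the candidates for pivot $i$ if and only if*

$$d_i(u)+1=d_i(v)\le d_i(w)\quad\text{for all }w\in Z_i. \tag{2}$$

**Proof.** Let $\lambda\ge1$ be the smallest node label in $Z_i$. Since $d_i(u)+1\ge d_i(v)\ge\lambda$, the label of the candidate is at least $\lambda-1$, with equality exactly when (2) holds. Some candidate attains this value. Indeed, the last arc of a shortest path to a node of $Z_i$ with label $\lambda$ starts at a node with label $\lambda-1$, and that node must be in $S_i$. $\square$

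By Lemmas 1 and 2, labels never decrease in Algorithm 1. We now come to the invariant. Let $k_i(e)$ be the number of pivots among $1,\dots,i$ on which $e$ is the in-arc.

**Lemma 3.** *On every pivot $i$ of Algorithm 1, if the arc $e$ lies on $P_i(w)$, then $k_i(e)\le d_i(w)$.*

**Proof.** We use induction on $i$.

*Case 1: $e=p_i$.* Then $w\in Z_i$, so by (2) it suffices to show that $k_i(e)\le d_i(u_i)+1$. This is clear if $e$ is entering for the first time. Otherwise, let $j<i$ be the pivot on which $e$ last left the basis. By Property 1, $u_i=b_j$ and $e$ lies on $P_j(u_i)$. Hence

$$k_i(e)=k_j(e)+1\le d_j(u_i)+1\le d_i(u_i)+1 .$$

*Case 2: $e\ne p_i$.* If $i=1$ then $k_i(e)=0$, so let $i>1$. It suffices to find a node $y$ such that $e$ lies on $P_{i-1}(y)$ and $d_i(y)\le d_i(w)$, for then

$$k_i(e)=k_{i-1}(e)\le d_{i-1}(y)\le d_i(y)\le d_i(w).$$

Every path in $F_i$ is also a path in the tree $R_{i-1}$. So if $w\in S_i$, we can take $y=w$. If $w\in Z_i$, then $P_i(w)$ consists of a path in $F_i$ from $s$ to $u_i$, the arc $p_i$, and a path in $F_i$ from $v_i$ to $w$. The first path is $P_{i-1}(u_i)$, and the second is contained in $P_{i-1}(v_i)\cup P_{i-1}(w)$. By (2), we can therefore take $y$ to be one of $u_i$, $v_i$ and $w$. $\square$

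**Theorem 1.** *Let Algorithm 1 be applied to a connected network with $n$ nodes, $m$ arcs and positive real capacities.*

(a) *Each arc enters the basis at most $n-1$ times and leaves it at most $n$ times.*

(b) *The algorithm stops with a maximum flow after at most $(n-1)m<nm$ pivots.*

**Proof.** The in-arc $p_i$ lies on $P_i(v_i)$, so Lemma 3 gives $k_i(p_i)\le d_i(v_i)\le n-1$ on every pivot. An arc that has left the basis must enter before it can leave again. This proves (a), and (b) follows because every pivot has an in-arc. $\square$

### 5. An $O(n^2m)$ implementation of Algorithm 1

As in the layered implementation of [7], we recompute the labels only when one of them changes. For each node $w\ne s$ we keep its label $d(w)$ and a list $L(w)$ of the arcs of the current graph $H$ that enter $w$ from a node with label $d(w)-1$.

**Algorithm 2.**

*Step 0.* Take the zero flow and a spanning forest of two trees that separates $s$ from $t$.

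*Step 1.* Compute all labels and lists by breadth-first search in $H$. Stop if $t$ is not reached.

*Step 2.* Choose a node $v\in Z$ of smallest label and pivot on any arc of $L(v)$. Let $a\to b$ be the arc that the pivot deletes from $H$, and remove it from $L(b)$ if it is there. If $L(b)$ is now empty, go to Step 1. Otherwise repeat Step 2.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 2 implements Algorithm 1 in $O(n^2m)$ time, where arithmetic operations and comparisons have unit cost.*

**Proof.** Suppose that the labels and lists are correct when Step 2 begins. An arc of $L(v)$ starts outside $Z$, by the choice of $v$. It is therefore a candidate satisfying (2), and so a valid choice in Algorithm 1. The arc added to $H$ in (1) leads to a smaller label and belongs on no list.

If $L(b)$ remains nonempty, then all lists do. Following them backwards from any node $w$ gives a path from $s$ to $w$ with $d(w)$ arcs. As labels cannot decrease, the labels and lists are still correct. If $L(b)$ becomes empty, then every arc of $H$ entering $b$ starts at a node with label at least $d(b)$, so the label of $b$ has increased.

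Each of the $n-1$ labels other than $d(s)$ increases at most $n-1$ times. Hence Step 1 is executed at most $n^2$ times, each at a cost of $O(m)$. Step 0 also costs $O(m)$. In Step 2, finding $Z$ and $v$ and performing the pivot take $O(n)$ time by traversing the forest, and the removal takes constant time with doubly linked lists. By Theorem 1, Step 2 is executed fewer than $nm$ times. $\square$

### 6. A relaxed version of Algorithm 1

Goldfarb and Hao also considered the rule that accepts any candidate satisfying

$$d_i(v_i)=d_i(u_i)+1\quad\text{and, if } i>1,\quad d_i(u_i)<d_i(b_{i-1}). \tag{3}$$

Algorithm 1 obeys this rule, by (2) and Property 1. In [7], a bound of $2nm$ pivots is obtained with the help of a sum of labels over the arcs of $R_i$. Summing over the arcs *outside* $R_i$ gives a sharper bound on the total, although it does not give Theorem 1(a).

**Theorem 3.** *On a network as in Theorem 1, the simplex method with any rule satisfying (3) performs at most $(n-1)(m-n+1)+1$ pivots.*

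**Proof.** Labels never decrease, by Lemma 1. Give each nonbasic arc a weight equal to the current label of the node from which it points. Let $\Phi_i$ be the total weight, just before pivot $i$, of the $m-n+1$ arcs of $A\setminus R_i$. Then $0\le\Phi_i\le(n-1)(m-n+1)$.

For $i>1$, the nonbasic arcs at that moment are those of $A\setminus R_i$ together with $p_i$. They are also those of $A\setminus R_{i-1}$ together with $q_{i-1}$. Adding their weights in both ways gives

$$\Phi_i+d_i(u_i)\ge\Phi_{i-1}+d_i(b_{i-1}).$$

By (3), $\Phi_i\ge\Phi_{i-1}+1$, and the bound follows. $\square$

### 7. Some observations

The proof of Lemma 3 never compares the labels at the two ends of an out-arc. It uses only the end $b_j$ from which that arc points when it returns. This is why the three types of pivots in [7] need not be distinguished, and why degenerate pivots need no separate treatment.

Nor does that proof use the fact that the labels are distances. It applies to any nonnegative integer labels that never decrease and for which each in-arc satisfies (2). If such labels are at most $D$ on every pivot, then each arc enters the basis at most $D$ times, and there are at most $Dm$ pivots.
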